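# Minimax Regret for Online Generative Model Selection: Optimal Vendi and Fréchet Mixtures without UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of generative models can score better than each of its components, and learning the best mixture online is a multi-armed bandit problem. For the Vendi score and the Fréchet Distance (FD), existing guarantees require structural conditions on the generators and a long warm start. We determine the minimax regret of both problems, up to logarithmic factors, with no such conditions. For $m$ generators, embedding dimension $d$ and $T\ge\max(m,d)$ rounds, it is $\widetilde\Theta(\sqrt{mT}+d)$ for log-Vendi and $\widetilde\Theta(\sqrt{(m+d)T})$ for FD. The dimension is therefore paid for once, however many generators there are. The log-Vendi bound extends to every normalized kernel, with $d$ replaced by an effective dimension of the optimal mixture alone. Our algorithm uses no confidence bound. It runs bandit mirror ascent and *penalizes* a generator whose weight is large relative to its sample count. We also show that the exploration-free Mixture-Greedy rule has worst-case log-Vendi regret $\Omega(m^{1/3}T^{2/3})$ for every warm-start size.

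## 1 Introduction

Practitioners often hold several pretrained generators and a limited sampling budget. Under a score that rewards diversity, the best use of that budget may be a mixture of the generators (Rezaei et al., 2025). The mixture must be learned from the samples it produces, which leads to a bandit problem over the probability simplex.

For quadratic kernel scores, the Mixture-UCB algorithm of Rezaei et al. (2025) attains the optimal order $\widetilde O(\sqrt{mT})$. The Vendi score (Friedman and Dieng, 2023) and FD (Heusel et al., 2017) are harder. They are non-Lipschitz spectral functions of a large covariance matrix, and their plug-in estimates are heavily biased. Estimating the log-Vendi score of even one generator to constant accuracy can take $\Omega(d/\log d)$ samples (Valiant and Valiant, 2011).

Dibaei Nia and Farnia (2026) asked whether upper confidence bounds (UCB) are needed for these scores at all. They proved $\widetilde O(\sqrt T)$ regret for Mixture-Greedy, which optimizes the empirical score in each round. Their theorems assume conditions that keep every generator's weight away from zero, and they use an uncharged, instance-dependent warm start. For log-Vendi, the weight floor in their proof decays exponentially in $d$.

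This leaves the basic question open: what regret is achievable for *arbitrary* generators, and what kind of exploration achieves it? We answer it for both scores.

The main idea is a penalty on under-sampled generators. Suppose generator $i$ has weight $\alpha_i$ and has been sampled $n_i$ times, and put $r_i=\alpha_i/n_i$. The estimation error of the current mixture is governed by $\sum_i\alpha_ir_i$. We subtract a multiple of $r_i$ from the gain of generator $i$, so that the learner is charged for its own estimation error. Each $r_i$ sums to $O(\log T)$ over time in expectation, and a fixed competing mixture pays only a weighted *average* of these $m$ sums. This is why $m$ and $d$ do not multiply.

The contributions are as follows.

- **Log-Vendi.** We prove regret $\widetilde O(\sqrt{mT}+d)$ for arbitrary generators, and a spectral version for infinite-dimensional kernels (Theorem 1).
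- **Fréchet Distance.** We prove regret $\widetilde O(\sqrt{(m+d)T})$ for arbitrary bounded embeddings, including singular covariances (Theorem 2).
- **Optimality.** We show that no policy improves either rate by more than logarithmic factors (Theorem 3).
- **Necessity of exploration.** We show that no warm-start size makes Mixture-Greedy minimax optimal (Theorem 4).

## 2 Related Work

**Online selection of generators and mixtures.** Hu et al. (2025) use confidence bounds to select a single generator under FD. Rezaei et al. (2025) treat mixtures under quadratic scores. The closest work is Dibaei Nia and Farnia (2026), whose objectives and regret we adopt.

**Bandits with concave objectives.** Agrawal and Devanur (2014) and Berthet and Perchet (2017) optimize Lipschitz or smooth functions of the time-averaged outcome. Tiapkin et al. (2023) maximize Shannon visitation entropy through a prediction game. A guarantee for the time average does not control our regret, which evaluates every mixture played. Carrasco and Cholaquidis (2026) run mirror ascent on a truncated simplex with plug-in influence functions, and their bounds contain a term for the plug-in bias. Our penalty is designed to cancel that bias.

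**Multi-distribution learning.** Sample complexities additive in the number of sources and the dimension are known for learning one predictor across several distributions (Haghtalab et al., 2022; Zhang et al., 2024; Peng, 2024). These results concern bounded losses and do not charge for poor sampling mixtures. From Zhang et al. we take the reuse of reweighted samples, together with a union bound over weights and counts.

**Greedy bandits.** Failures of greedy play caused by an unlucky warm start are well known (Banihashem et al., 2023; Slivkins et al., 2025). Theorem 4 shows that a pure diversity score does not prevent them.

**Techniques.** We use log-barrier mirror descent (Foster et al., 2016; Wei and Luo, 2018), offset complexities (Liang et al., 2015), PAC-Bayes bounds for quadratic forms (Audibert and Catoni, 2011; Oliveira, 2016), and moment matching (Valiant and Valiant, 2011; Wu and Yang, 2016). Biasing a bandit algorithm's feedback to obtain a useful negative term appears, for a different purpose, in Foster et al. (2020).

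## 3 Preliminaries

Throughout, $2\le m\le T$ and $L=\log(eT)$. The symbols $C$ and $c_0$ denote positive universal constants that may change between lines. We write $Pg=\int g\,dP$, and $S+u$ for $S+uI$.

### 3.1 Bandit protocol

Generator $i$ produces i.i.d. embedded samples with unknown law $P_i$. In round $t$, the learner chooses $\alpha_t\in\Delta_m$, draws $I_t\sim\alpha_t$, and observes $X_t\sim P_{I_t}$. For a loss $F$ with minimizer $\alpha^\star$,
$$\mathrm{Reg}_T=\sum_{t=1}^T\big[F(\alpha_t)-F(\alpha^\star)\big].$$
Every sample is charged. A warm-start sample from generator $i$ is a round with $\alpha_t=e_i$.

### 3.2 Diversity-aware scores

**Negative log-Vendi.** Samples are unit vectors in a separable real Hilbert space, namely the features of a normalized kernel. Let $S_i=\mathbb E_{P_i}[XX^\top]$ and $S_\alpha=\sum_i\alpha_iS_i$, and set
$$F_{\rm NLV}(\alpha)=-H(S_\alpha),\qquad H(S)=-\mathrm{Tr}(S\log S).$$
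In infinite dimension we assume $H(S_i)<\infty$, so that the loss is finite and continuous. For $S$ with nonzero eigenvalues $s_j$, define the effective dimension
$$\Gamma_T(S)=\sum_j\Big[\log(1+Ts_j)+Ts_j\log\Big(1+\frac1{Ts_j}\Big)\Big].$$
We have $\Gamma_T(S)\le 2L\,\mathrm{rank}(S)$. If $H(S)<\infty$, dominated convergence gives $\Gamma_T(S)=o(T)$.

**Fréchet Distance.** Samples lie in the unit ball of $\mathbb R^d$, and the known reference moments satisfy $\|\mu_0\|\le1$ and $\mathrm{Tr}\,\Sigma_0\le1$. Other bounds follow by rescaling. If $\mu_\alpha$ and $\Sigma_\alpha$ are the mean and covariance of $\sum_i\alpha_iP_i$, then
$$F_{\rm FD}(\alpha)=\|\mu_\alpha-\mu_0\|^2+\mathrm{Tr}(\Sigma_\alpha+\Sigma_0)-2\,\mathrm{Tr}\big(\Sigma_0^{1/2}\Sigma_\alpha\Sigma_0^{1/2}\big)^{1/2}.$$

**Linear fidelity.** In the upper bounds, either loss may include a term $\sum_i\alpha_iP_i\psi_i$ with known $\psi_i\in[0,1]$. Up to a constant, both losses then have the form
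$$F(\alpha)=\sum_i\alpha_iP_if_i-V(\alpha),\qquad 0\le f_i\le5. \tag{1}$$
For log-Vendi, $f_i=\psi_i$ and $V(\alpha)=H(S_\alpha)$. For FD, $f_i(x)=\|x-\mu_0\|^2+\psi_i(x)$ and $V(\alpha)=2\,\mathrm{Tr}(\Sigma_0^{1/2}\Sigma_\alpha\Sigma_0^{1/2})^{1/2}$.

## 4 Methodology: Penalized Mixture Ascent

Let $X_{ik}$ be the $k$th sample from generator $i$. The log-barrier divergence is
$$D(\alpha,\alpha')=\sum_i\Big(\frac{\alpha_i}{\alpha_i'}-1-\log\frac{\alpha_i}{\alpha'_i}\Big).$$

**Algorithm 1 (Penalized Mixture Ascent).** Sample each generator once, and let $\alpha_{m+1}$ be uniform. For $t=m+1,\dots,T$:

1. Let $n_i$ be the current sample counts. Set $\beta_i=\lfloor T\alpha_{t,i}\rfloor/T$ and $r_i=\beta_i/n_i$.
2. From the stored samples, form the gain functions $g_1,\dots,g_m$ defined below.
3. Draw $I_t\sim\alpha_t$, observe $X_t$, and set $G_t=g_{I_t}(X_t)-f_{I_t}(X_t)$.
4. Set $\alpha_{t+1}=\arg\max_{\alpha\in\Delta_m}\{\eta G_t\,\alpha_{I_t}/\alpha_{t,I_t}-D(\alpha,\alpha_t)\}$.

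**(i) Gains for log-Vendi.** Take $\eta=\sqrt{m/T}/(4L)$ and $\kappa=L\sqrt{mT}$. With $\widehat S=\sum_ir_i\sum_{k\le n_i}X_{ik}X_{ik}^\top$, define
$$\tilde g_i(x)=\int_{1/T}^{T}\Big(1-\frac{r_i}u\Big)_+x^\top(\widehat S+u)^{-1}x\,du,\qquad g_i=(\tilde g_i-\kappa r_i)\,\mathbf 1\{\kappa r_i\le L\}. \tag{2}$$
Then $0\le\tilde g_i\le2L$ and $|g_i|\le2L$. Without the factor $(1-r_i/u)_+$, the integral is a regularized and shifted version of the entropy gradient $-x^\top(\log\widehat S)x$. It can be evaluated from an eigendecomposition of the weighted Gram matrix.

**(ii) Gains for FD.** Take $\eta=\sqrt{m/T}$ and $\kappa=\sqrt{(m+d)T}$. Let $\rho_i$ be the least number of the form $32\eta\,2^j$, with $j\in\{0,1,\dots\}$, that is at least $48\kappa r_i$. Let $(Q,c)$ minimize the jointly convex function
$$\widehat J(Q,c)=\sum_ir_i\sum_{k\le n_i}(X_{ik}-c)^\top(Q+\rho_i)^{-1}(X_{ik}-c)+\mathrm{Tr}(\Sigma_0Q)$$
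over $0\preceq Q\preceq TI$ and $\|c\|\le1$. Define
$$g_i(x)=(x-c)^\top(Q+2\rho_i)^{-1}(x-c). \tag{3}$$
Here the penalty acts through the ridge $\rho_i$, which grows with $r_i$.

In both cases $|g_i|\le1/(2\eta)$.

## 5 Minimax Regret for Diversity Scores

### 5.1 Negative log-Vendi

**Theorem 1.** For every normalized kernel and all generators of finite entropy, Algorithm 1 with gains (2) satisfies
$$\mathbb E\,\mathrm{Reg}_T\le C\big(L^2\sqrt{mT}+L\,\Gamma_T(S_{\alpha^\star})\big).$$
In dimension $d$, this is at most $CL^2(\sqrt{mT}+d)$.

*Proof.* See Appendices A and B. ∎

The algorithm needs no knowledge of the dimension or the spectrum, and its regret is $o(T)$ whenever the Vendi scores are finite. By convexity, its average mixture is $\varepsilon$-optimal in expectation after $\widetilde O(m/\varepsilon^2+d/\varepsilon)$ samples. For constant $\varepsilon$ and large $m$ and $d$, this is far fewer than are needed to evaluate the generators one at a time.

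The guarantee also covers the score of the samples actually generated.

**Corollary 1.** In dimension $d$ and with no fidelity term,
$$\mathbb E\log\mathrm{Vendi}(X_1,\dots,X_T)\ge\max_\alpha H(S_\alpha)-CL^2\Big(\sqrt{m/T}+d/T\Big),$$
where $\log\mathrm{Vendi}(X_1,\dots,X_T)=H\big(T^{-1}\sum_tX_tX_t^\top\big)$.

*Proof.* See Appendix B.4. ∎

### 5.2 Fréchet Distance

**Theorem 2.** For all generators and reference moments as in Section 3.2, Algorithm 1 with gains (3) satisfies
$$\mathbb E\,\mathrm{Reg}_T\le C\big(L\sqrt{mT}+L^2\sqrt{dT}\big).$$

*Proof.* See Appendices A and C. ∎

### 5.3 Matching lower bounds

**Theorem 3.** Let $d\ge2$. For every policy there are $d$-dimensional instances, with no fidelity term, on which
$$\mathbb E\,\mathrm{Reg}_T\ge c_0\Big(\sqrt{mT}+\frac{\min(d,T)}{\log^6d}\Big)\quad\text{for log-Vendi},$$
$$\mathbb E\,\mathrm{Reg}_T\ge c_0\Big(\sqrt{mT}+\frac{\min(\sqrt{dT},T)}{\log^4d}\Big)\quad\text{for FD}.$$

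*Proof.* See Appendices D.1 and D.2. ∎

The regret is trivially $O(T\log d)$ for log-Vendi and $O(T)$ for FD. Up to powers of $\log(dT)$, the two minimax regrets are therefore
$$\min\{T,\ \sqrt{mT}+d\}\qquad\text{and}\qquad\min\{T,\ \sqrt{(m+d)T}\}.$$

### 5.4 Mixture-Greedy is not minimax optimal

Mixture-Greedy first draws $M$ samples from each generator in round-robin order. After that, it always plays a minimizer of the plug-in loss.

**Theorem 4.** For all $3\le m\le T$ and $M\ge1$, there is a log-Vendi instance with $d=2$ on which Mixture-Greedy has $\mathbb E\,\mathrm{Reg}_T\ge c_0m^{1/3}T^{2/3}$.

*Proof.* See Appendix D.3. ∎

## 6 Conclusion and Limitations

For log-Vendi and FD, the minimax regret is the ordinary bandit cost $\sqrt{mT}$ plus a dimension cost that does not grow with the number of generators. In the worst case, the diversity score alone does not supply enough exploration. Confidence bounds are nevertheless unnecessary, since barrier randomization and a count-based penalty attain the optimal rates.

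Our bounds hold in expectation, use a known horizon, and leave logarithmic gaps. The FD result assumes bounded embeddings. We report no experiments, and our worst-case results are compatible with the good performance of Mixture-Greedy on benign instances.

## Appendix A. From penalized gains to regret

Draw all samples $(X_{ik})$ in advance. A *configuration* is a pair $(\beta,n)$ with $\beta\in\{0,\frac1T,\dots,1\}^m$, $\sum_i\beta_i\le1$ and $n\in[T]^m$. There are at most $e^{2mL}$ configurations. Each one determines $r_i=\beta_i/n_i$ and, together with the samples, the gains $g_i$.

**Lemma 1.** Suppose $\eta\le1$ and $|g_i|\le1/(2\eta)$. Let $\varepsilon_1,\varepsilon_2,w_1,\dots,w_m\ge0$ and $\lambda>0$ be constants. Suppose that for each fixed configuration there are random variables $b$ and $Z$, with $\mathbb Ee^{\lambda Z}\le1$, such that
$$\sum_i\alpha_i^\star P_ig_i+b\ \ge\ V(\alpha^\star)-\varepsilon_1-\sum_iw_ir_i, \tag{A}$$
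$$\sum_i\beta_iP_i(g_i+2\eta g_i^2)+b\ \le\ V(\alpha)+\varepsilon_2+Z\quad\text{for all }\alpha\in\Delta_m\text{ with }\alpha\ge\beta. \tag{B}$$
Then
$$\mathbb E\sum_{t>m}[F(\alpha_t)-F(\alpha^\star)]\le C\Big(\frac{mL}\eta+\eta T\Big)+T\Big(\varepsilon_1+\varepsilon_2+\frac{2mL}\lambda\Big)+L\sum_iw_i.$$

*Proof.* A subscript $t$ denotes the value of a quantity in round $t$. Let $\widehat G_t=G_te_{I_t}/\alpha_{t,I_t}$ and $\bar\alpha=(1-\frac1T)\alpha^\star+\frac1{mT}\mathbf 1$. First-order optimality in Step 4 gives
$$\eta\langle\bar\alpha-\alpha_t,\widehat G_t\rangle=D(\bar\alpha,\alpha_t)-D(\bar\alpha,\alpha_{t+1})+\big[\eta\langle\alpha_{t+1}-\alpha_t,\widehat G_t\rangle-D(\alpha_{t+1},\alpha_t)\big].$$
Keep only coordinate $I_t$ of the last divergence. Since $\eta G_t\le\frac12$, the bracket is at most
$$\sup_{y>0}\{\eta G_t(y-1)-(y-1-\log y)\}=-\eta G_t-\log(1-\eta G_t)\le\eta^2G_t^2.$$

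Now sum over $t$ and take expectations. We use three facts:

- $D(\bar\alpha,\alpha_{m+1})\le m\log T$;
- $G_t^2\le2g_{t,I_t}(X_t)^2+50$;
- given the past, $\widehat G_{t,i}$ has mean $P_i(g_{t,i}-f_i)$.

Replacing $\bar\alpha$ by $\alpha^\star$ costs at most $1/\eta+10$ in total. Replacing $\alpha_t$ by $\beta_t$ in the gain terms costs at most $m/\eta$, because $|g_i+2\eta g_i^2|\le1/\eta$. Therefore
$$\mathbb E\sum_{t>m}\sum_i\Big[\alpha^\star_iP_ig_{t,i}-\beta_{t,i}P_i(g_{t,i}+2\eta g_{t,i}^2)+(\alpha_{t,i}-\alpha_i^\star)P_if_i\Big]\le C\Big(\frac{mL}\eta+\eta T\Big).$$
By (1), (A) and (B), the sum over $i$ is at least
$$F(\alpha_t)-F(\alpha^\star)-\varepsilon_1-\varepsilon_2-Z_t-\sum_iw_ir_{t,i}.$$

The configuration in round $t$ depends on the samples, so we bound $Z_t$ by the maximum over all configurations. Jensen's inequality gives
$$\mathbb EZ_t\le\frac1\lambda\log\sum_{(\beta,n)}\mathbb Ee^{\lambda Z}\le\frac{2mL}\lambda.$$
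Finally, for each $i$,
$$\mathbb E\sum_{t>m}r_{t,i}\le\mathbb E\sum_{t>m}\frac{\mathbf 1\{I_t=i\}}{n_{t,i}}\le\sum_{n=1}^T\frac1n\le L.\qquad∎$$

In Appendices B and C we verify (A) and (B) for a fixed configuration. The samples involved are then independent.

## Appendix B. Negative log-Vendi: proof of Theorem 1

Take $b=-\log T$. All integrals in $u$ run over $[1/T,T]$. For $S\succeq0$ with unit trace and eigenvalues $s_j$, put
$$J(S)=\int\mathrm{Tr}\big[S(S+u)^{-1}\big]du=\sum_js_j\log\frac{s_j+T}{s_j+1/T}.$$
Then
$$H(S)-\sum_js_j\log\Big(1+\frac1{Ts_j}\Big)\le J(S)+b\le H(S)+\frac1T. \tag{4}$$
For positive invertible $W$ and $Y=W+\Lambda$, we use the identity
$$Y^{-1}=W^{-1}-W^{-1}\Lambda W^{-1}+W^{-1}\Lambda Y^{-1}\Lambda W^{-1}, \tag{5}$$
whose last term is positive semidefinite.

### B.1 The optimal mixture

**Lemma 2.** Let $S=S_{\alpha^\star}$. Condition (A) holds with $\varepsilon_1=(\Gamma_T(S)+1)/T$ and $\sum_iw_i\le2\kappa+2\Gamma_T(S)$.

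*Proof.* We have $g_i\ge\tilde g_i-2\kappa r_i$ for every $i$. When $\kappa r_i>L$, this follows from $\tilde g_i\le2L$.

Fix $u$, and set
$$W=S+u,\qquad S'=\sum_i\alpha_i^\star\Big(1-\frac{r_i}u\Big)_+S_i,\qquad R=\sum_i\alpha_i^\star\frac{r_i}uS_i.$$
Then $0\preceq S'\preceq S$ and $S'\succeq S-R$. Apply (5) with $Y=\widehat S+u$, and use $SW^{-2}\preceq W^{-1}$:
$$\begin{aligned}\mathrm{Tr}[S'(\widehat S+u)^{-1}]&\ge\mathrm{Tr}[S'(W^{-1}+SW^{-2})]-\mathrm{Tr}[S'W^{-1}\widehat SW^{-1}]\\&\ge\mathrm{Tr}[SW^{-1}]+\mathrm{Tr}[S^2W^{-2}]-\mathrm{Tr}[SW^{-2}\widehat S]-2\,\mathrm{Tr}[RW^{-1}].\end{aligned}$$

Integrate over $u$. The left side becomes $\sum_i\alpha_i^\star P_i\tilde g_i$, and the first term on the right becomes $J(S)$. The second term becomes
$$\sum_j\Big(\frac{s_j^2}{s_j+1/T}-\frac{s_j^2}{s_j+T}\Big)\ge1-\frac1T\sum_j\log(1+Ts_j)-\frac1T.$$
The third term contributes at least $-1$, because $\int SW^{-2}du\preceq I$ and $\mathrm{Tr}\,\widehat S\le1$. Together with (4), this proves (A) for
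$$w_i=2\alpha_i^\star\Big(\kappa+\int\mathrm{Tr}\big[S_i(S+u)^{-1}\big]\frac{du}u\Big).$$
These weights do not depend on the configuration. Their sum is at most $2\kappa+2\sum_j\log(1+Ts_j)$. ∎

### B.2 The current mixture

**Lemma 3.** Condition (B) holds with $\varepsilon_2=1/T+8\eta L^2$ and $\lambda=\kappa/(13L^2)$.

*Proof.* Let $A=\{i:\kappa r_i\le L\}$. Fix $u$ and let $A_u=\{i\in A:r_i\le u\}$. Define
$$S=\sum_{i\in A_u}\beta_iS_i,\qquad R=\sum_{i\in A_u}\beta_i\frac{r_i}uS_i,\qquad\Lambda=\sum_{i\in A_u}r_i\sum_{k\le n_i}(X_{ik}X_{ik}^\top-S_i).$$
Put $S'=S-R$, $W=S+u$ and $Y=W+\Lambda$. Then $0\preceq S'\preceq W$ and $uI\preceq Y\preceq\widehat S+u$. By (5),
$$\mathrm{Tr}[S'(\widehat S+u)^{-1}]\le\mathrm{Tr}[S'Y^{-1}]\le\mathrm{Tr}[S'W^{-1}]-\mathrm{Tr}[W^{-1}S'W^{-1}\Lambda]+\frac qu, \tag{6}$$
where $q=u\,\mathrm{Tr}[W^{-1}\Lambda Y^{-1}\Lambda]$.

*A Lipschitz bound on $q$.* Define
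$$\Psi_u(\Lambda)=\sup_B\big\{2\,\mathrm{Tr}(B\Lambda)-\mathrm{Tr}(BWB)\big\},$$
where $B$ ranges over self-adjoint Hilbert–Schmidt operators with $\|B\|_{\rm op}\le1$. The operator
$$B=u(W^{-1}-Y^{-1})=uW^{-1}\Lambda Y^{-1}=uY^{-1}\Lambda W^{-1}$$
is feasible, since $uW^{-1}$ and $uY^{-1}$ both lie between $0$ and $I$. It satisfies $\mathrm{Tr}(B\Lambda)=q$ and
$$\mathrm{Tr}(BWB)=u^2\,\mathrm{Tr}[Y^{-2}\Lambda W^{-1}\Lambda]\le q.$$
Hence $q\le\Psi_u(\Lambda)$.

*The penalty cancels the mean.* Completing the square gives $\Psi_u(\Lambda)\le\|W^{-1/2}\Lambda\|_{\rm HS}^2$. The summands of $\Lambda$ are independent and centered, and the samples are unit vectors. So
$$\mathbb E\Psi_u(\Lambda)\le\sum_{i\in A_u}n_ir_i^2\,\mathrm{Tr}[S_iW^{-1}]=u\,\mathrm{Tr}[RW^{-1}].$$
The variable
$$\zeta_u=\Psi_u(\Lambda)-u\,\mathrm{Tr}[RW^{-1}]-u\,\mathrm{Tr}[W^{-1}S'W^{-1}\Lambda]$$
therefore has nonpositive mean. For $\alpha\ge\beta$ we have $S\preceq S_\alpha$, so the right side of (6) is at most $\mathrm{Tr}[S_\alpha(S_\alpha+u)^{-1}]+\zeta_u/u$. Integrating gives
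$$\sum_{i\in A}\beta_iP_i\tilde g_i\le J(S_\alpha)+\zeta,\qquad\zeta=\int\zeta_u\frac{du}u,\qquad\mathbb E\zeta\le0. \tag{7}$$

*Concentration.* Change one sample of a generator $i\in A$. Then $\Psi_u(\Lambda)$ changes by at most $4r_i$. The last term of $\zeta_u$ changes by at most $r_i$, because $0\preceq uW^{-1}S'W^{-1}\preceq I$. So $\zeta$ changes by at most $10Lr_i$. Samples of the other generators do not affect $\zeta$.

A function of independent variables with coordinate differences at most $\delta_k$ satisfies $\mathbb Ee^{\lambda(\zeta-\mathbb E\zeta)}\le\exp(\lambda^2\sum_k\delta_k^2/8)$ (McDiarmid, 1989). Thus
$$\mathbb Ee^{\lambda\zeta}\le\exp\Big(13\lambda^2L^2\sum_{i\in A}\beta_ir_i\Big).$$
It follows that $Z=\zeta-\kappa\sum_{i\in A}\beta_ir_i$ satisfies $\mathbb Ee^{\lambda Z}\le1$. Condition (B) now follows from (2), (4), (7) and $2\eta g_i^2\le8\eta L^2$. ∎

### B.3 Completing the proof

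Substituting Lemmas 2 and 3 into Lemma 1 bounds the regret after round $m$ by $C(L^2\sqrt{mT}+L\,\Gamma_T(S_{\alpha^\star}))$.

For the first $m$ rounds, note that $-\log s\le\log T+\log(1+\frac1{Ts})$. This gives $H(S_{\alpha^\star})\le L+\Gamma_T(S_{\alpha^\star})/T$. Those rounds therefore cost at most $m(L+5)+\Gamma_T(S_{\alpha^\star})$. ∎

### B.4 Proof of Corollary 1

Let $A_t=\sum_{s\le t}X_sX_s^\top$ and $\Phi(A)=\mathrm{Tr}(A\log A-A)$. Operator monotonicity of the logarithm gives
$$\Phi(A_t)-\Phi(A_{t-1})=\int_0^1X_t^\top\log(A_{t-1}+sX_tX_t^\top)X_t\,ds\le X_t^\top\log(A_{t-1}+I)X_t,$$
with singular matrices handled by a limit. Nonnegativity of quantum relative entropy gives
$$H(S_{\alpha_t})\le-\mathrm{Tr}[S_{\alpha_t}\log(A_{t-1}+I)]+\log(t-1+d).$$
Given the past, $X_tX_t^\top$ has mean $S_{\alpha_t}$. Also, $\sum_t\log(t-1+d)\le T\log T-T+dL$. Summing over $t$ yields
$$\sum_t\mathbb EH(S_{\alpha_t})\le T\,\mathbb EH(A_T/T)+dL.$$
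Now apply Theorem 1. ∎

## Appendix C. Fréchet Distance: proof of Theorem 2

The loss is bounded, so we may assume $d\le T$. Then $\kappa\le\sqrt2\,T$ and
$$\max(32\eta,\,48\kappa r_i)\le\rho_i\le32\eta+96\kappa r_i\le200T. \tag{8}$$
In particular, the $\rho_i$ take at most $CL$ distinct values. Take $b=\mathrm{Tr}(\Sigma_0Q)$.

### C.1 The optimal mixture

**Lemma 4.** Condition (A) holds with $\varepsilon_1=64\eta$ and $\sum_iw_i\le192\kappa$.

*Proof.* Let $P=\sum_i\alpha_i^\star P_i$ have mean $\mu$ and covariance $\Sigma$. By polar decomposition, there is an orthogonal $O$ with $\mathrm{Tr}(\Sigma_0^{1/2}O\Sigma^{1/2})=V(\alpha^\star)/2$. Put
$$z(x)=\Sigma_0^{1/2}O(\Sigma^{1/2})^{+}(x-\mu),$$
where $+$ denotes the pseudoinverse. Then $P[zz^\top]\preceq\Sigma_0$. Since $Pz=0$, we also have $2P[z^\top(x-c)]=V(\alpha^\star)$ for every $c$.

Completing the square in (3) gives
$$g_i(x)\ge2z^\top(x-c)-z^\top Qz-2\rho_i\|z\|^2.$$
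Hence
$$\sum_i\alpha_i^\star P_ig_i+b\ge V(\alpha^\star)-2\sum_i\rho_i\,\alpha_i^\star P_i\|z\|^2.$$
Now use (8) and $P\|z\|^2\le\mathrm{Tr}\,\Sigma_0\le1$, and take $w_i=192\kappa\,\alpha_i^\star P_i\|z\|^2$. ∎

### C.2 The current mixture

**Lemma 5.** Condition (B) holds with $\varepsilon_2=CdL^2/\kappa+11/T$ and $\lambda=\kappa/2$.

*Proof.* For any feasible $(Q,c)$, write $v=x-c$ and $a_i(x)=v^\top(Q+\rho_i)^{-1}v$. Since $\|v\|\le2$,
$$a_i^2\le4v^\top(Q+\rho_i)^{-2}v. \tag{9}$$
Also, $(Q+\rho)^{-1}-(Q+2\rho)^{-1}\succeq\frac\rho2(Q+\rho)^{-2}$, so $a_i-g_i\ge\rho_ia_i^2/8$. Using (8) and $0\le g_i\le a_i$, we get
$$g_i+2\eta g_i^2\le a_i-3\kappa r_ia_i^2. \tag{10}$$

*Step 1: a lower bound on $\widehat J$, uniform in $(Q,c)$.* Let $\vartheta=(\vartheta_\rho)$ consist of one vector in $\mathbb R^{d+1}$ for each distinct value $\rho$ among the $\rho_i$. Put $y_i(x)=\langle\vartheta_{\rho_i},(x,1)\rangle^2$ and
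$$\Xi(\vartheta)=\sum_i\beta_iP_i\Big(y_i-\frac{\kappa r_i}2y_i^2\Big)-\sum_ir_i\sum_{k\le n_i}y_i(X_{ik}).$$
Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, independence gives $\mathbb Ee^{\kappa\Xi(\vartheta)}\le1$.

Let $\pi=\mathcal N(0,TI)$ and $Z_1=\kappa^{-1}\log\int e^{\kappa\Xi}d\pi$. Then $\mathbb Ee^{\kappa Z_1}\le1$. By the Gibbs variational inequality, simultaneously for all Gaussian laws $\nu$,
$$\int\Xi\,d\nu\le Z_1+\mathrm{KL}(\nu\|\pi)/\kappa. \tag{11}$$

Let $\nu$ be the law of $\vartheta_\rho=(\theta_\rho,\ \xi_\rho-\theta_\rho^\top c)$, where $\theta_\rho\sim\mathcal N(0,(Q+\rho)^{-1})$ and $\xi_\rho\sim\mathcal N(0,1/T)$ are all independent. The covariance of each block is at most $(2/\rho+1/T)I\preceq TI$. Its determinant is $T^{-1}\det(Q+\rho)^{-1}\ge(201T)^{-(d+1)}$. Each block thus contributes at most $\frac{d+1}2\log(201T^2)$ to the divergence, and $\mathrm{KL}(\nu\|\pi)\le CdL^2$.

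Under $\nu$, the variable $y_i(x)$ has mean $a_i(x)+1/T$. Its second moment is $3(a_i(x)+1/T)^2\le6a_i(x)^2+6/T^2$. The two first-order $1/T$ terms cancel in $\int\Xi\,d\nu$, because $n_ir_i=\beta_i$. Since $3\kappa/T^2\le6/T$, inequalities (10) and (11) give, for every feasible $(Q,c)$,
$$\sum_i\beta_iP_i(g_i+2\eta g_i^2)+b\le\widehat J(Q,c)+Z_1+\frac{CdL^2}\kappa+\frac6T. \tag{12}$$

*Step 2: an upper bound on $\min\widehat J$.* We use one half of the standard variational formula (Bhatia et al., 2019):
$$\inf_{Q\succ0}\big\{\mathrm{Tr}(\Sigma_\alpha Q^{-1})+\mathrm{Tr}(\Sigma_0Q)\big\}\le V(\alpha). \tag{13}$$
For positive definite covariances, (13) follows by taking $Q=\Sigma_0^{-1/2}(\Sigma_0^{1/2}\Sigma_\alpha\Sigma_0^{1/2})^{1/2}\Sigma_0^{-1/2}$. In general, add $\delta I$ to both covariances and let $\delta\downarrow0$.

Consider the deterministic function
$$J_\beta(Q,c)=\sum_i\beta_iP_i\big[(x-c)^\top Q^{-1}(x-c)\big]+\mathrm{Tr}(\Sigma_0Q),\qquad Q\succ0,\ \|c\|\le1.$$
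By (13) with $c=\mu_\alpha$, its infimum is at most $V(\alpha)$ for every $\alpha\ge\beta$. Choose a pair within $1/T$ of the infimum, and cap the eigenvalues of its matrix at $T$. The cap raises $J_\beta$ by at most $4/T$. We obtain a deterministic feasible pair $(Q',c')$ with $J_\beta(Q',c')\le V(\alpha)+5/T$ for all $\alpha\ge\beta$.

Let $a_i'$ be the function $a_i$ for this pair. By (8), $0\le\kappa r_ia_i'\le1$. Since $e^s\le1+s+s^2$ on $[0,1]$, the variable
$$Z_2=\sum_ir_i\sum_{k\le n_i}a_i'(X_{ik})-\sum_i\beta_iP_i\big(a_i'+\kappa r_i(a_i')^2\big)$$
satisfies $\mathbb Ee^{\kappa Z_2}\le1$. By (8) and (9), with $v=x-c'$,
$$a_i'+\kappa r_i(a_i')^2\le v^\top\big[(Q'+\rho_i)^{-1}+\rho_i(Q'+\rho_i)^{-2}\big]v\le v^\top(Q')^{-1}v.$$
Therefore $\min\widehat J\le\widehat J(Q',c')\le V(\alpha)+5/T+Z_2$.

Combine this with (12) at the minimizer of $\widehat J$, and put $Z=Z_1+Z_2$. Cauchy–Schwarz gives $\mathbb Ee^{\kappa Z/2}\le1$. ∎

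### C.3 Completing the proof

The first $m$ rounds cost at most $Cm$. Lemmas 1, 4 and 5 then give
$$\mathbb E\,\mathrm{Reg}_T\le C\Big(\frac{mL}\eta+\eta T+\frac{T(dL^2+mL)}\kappa+\kappa L\Big)\le C\big(L\sqrt{mT}+L^2\sqrt{dT}\big).\qquad∎$$

## Appendix D. Lower bounds

Let $h$ denote the binary entropy. For Theorem 3 it suffices to prove each of the two terms separately.

### D.1 The term $\sqrt{mT}$

For $2\le m\le T$, every policy has expected regret at least $c_0\sqrt{mT}$ on some $m$-armed Bernoulli bandit (Auer et al., 2002, Theorem 5.1 and its proof). Keep each success with probability $1/3$, so that the success probabilities $p_i$ lie in $[0,\frac13]$. Write $p_\alpha=\sum_i\alpha_ip_i$.

- For log-Vendi, output $e_2$ on a success and $e_1$ otherwise. The loss is $-h(p_\alpha)$.
- For FD, output $\pm e_1$ with a random sign on a success and $0$ otherwise. With $\mu_0=0$ and $\Sigma_0=e_1e_1^\top$, the loss is $(1-\sqrt{p_\alpha})^2$.

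Both losses have slope at most $-\log2$ on $(0,\frac13]$. The mixture regret is therefore at least $\frac13\log2$ times the Bernoulli regret.

### D.2 The dimension terms

For bounded $d$, these terms are dominated by $\sqrt{mT}$, so assume $d$ is large. Let $k=\lfloor d/4\rfloor$, and let $N$ be the least even integer with $N!\ge10k$. Then $N\le C\log d$.

*Two laws with matching moments.* Put $\theta=\pi l/N$ and $U=\sin^2(\theta/2)=(1-\cos\theta)/2$. Let $\nu_0$ be the law of $U$ when $l$ is uniform on the even elements of $\{0,\dots,2N-1\}$. Define $\nu_1$ in the same way with the odd elements.

The mean of $\cos(n\theta)$ vanishes under both laws unless $N$ divides $n$. In that case it is $1$ under $\nu_0$ and $(-1)^{n/N}$ under $\nu_1$. So the moments of $U$ agree up to order $N-1$. Since $N$ is even, each law is invariant under $U\mapsto1-U$.

From $\log U=-2\log2-2\sum_{n\ge1}\cos(n\theta)/n$, the coefficient of $\cos(n\theta)$ in $U\log U$ is $1/(n(n^2-1))$ for $n\ge2$. Let $s(U)=\sqrt U+\sqrt{1-U}$. The Fourier series for $h$, and a direct sum of sines for $s$, give
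$$\nu_1h-\nu_0h=\sum_{n=N,3N,\dots}\frac4{n(n^2-1)}\ge\frac4{N^3},\qquad\nu_1s-\nu_0s=\frac2N\tan\frac\pi{4N}\ge\frac\pi{2N^2}. \tag{14}$$

*Instances.* Generator 1 has type 1, and all other generators have type 2. Choose $\sigma\in\{1,2\}$ uniformly. For $\tau\in\{1,2\}$ and $j\in[k]$, draw $U_{\tau j}$ independently, from $\nu_1$ if $\tau=\sigma$ and from $\nu_0$ otherwise.

Fix $4k$ orthonormal vectors $e_{\tau j},e'_{\tau j}$. A *basic sample* of type $\tau$ picks $j$ uniformly. It equals $e_{\tau j}$ with probability $U_{\tau j}$ and $e'_{\tau j}$ otherwise.

- For log-Vendi, generators output basic samples. Set $\epsilon=1$ and $T'=\min(T,k)$.
- For FD, set $\epsilon=\min(1,k/T)$ and $T'=T$. A generator outputs a randomly signed basic sample with probability $\epsilon$, and $0$ otherwise. Take $\mu_0=0$, and let $\Sigma_0$ be $1/(4k)$ times the projection onto the $4k$ vectors.

Let $\bar h_\tau$ and $\bar s_\tau$ be the averages of $h(U_{\tau j})$ and $s(U_{\tau j})$ over $j$. By (14) and Chebyshev's inequality, for large $d$ the event
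$$\mathcal E=\{\bar h_\sigma-\bar h_{3-\sigma}\ge N^{-3},\ \ \bar s_\sigma-\bar s_{3-\sigma}\ge N^{-2}\}$$
has probability at least $9/10$.

*The cost of favoring the wrong type.* Let $a$ be the total weight on type $\sigma$. The linear part of (1) is constant, and
$$V_{\rm NLV}=\log k+h(a)+a\bar h_\sigma+(1-a)\bar h_{3-\sigma},\qquad V_{\rm FD}=\sqrt\epsilon\,\big(\sqrt a\,\bar s_\sigma+\sqrt{1-a}\,\bar s_{3-\sigma}\big).$$
On $\mathcal E$, both functions increase on $[0,\frac12]$. For log-Vendi, any $a\le\frac12$ therefore loses at least
$$\log\cosh\frac{\bar h_\sigma-\bar h_{3-\sigma}}2\ge c_0N^{-6}.$$
For FD, it loses at least
$$\sqrt\epsilon\,\Big(\sqrt{\bar s_1^2+\bar s_2^2}-\frac{\bar s_1+\bar s_2}{\sqrt2}\Big)\ge c_0\sqrt\epsilon\,N^{-4}.$$

*The better type is hidden.* For each round, draw in advance the $\epsilon$-coin, the index $j$ and the sign. Since $\epsilon T'\le k$, the probability that some index occurs in at least $N$ basic samples by round $T'$ is at most
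$$k\binom{T'}N(\epsilon/k)^N\le k/N!\le1/10.$$

Condition on advance draws for which this does not happen. The likelihood of any history up to round $T'$ is then a product of policy terms and of factors $U_{\tau j}^{\,p}(1-U_{\tau j})^q$ with $p+q<N$. By moment matching, its average over the $U_{\tau j}$ does not depend on $\sigma$. So the history is conditionally independent of $\sigma$.

In every round $t\le T'$, the event $\mathcal E\cap\{a\le\frac12\}$ therefore has probability at least $\frac9{20}-\frac1{10}$. Averaged over the random instance, the regret is at least $c_0T'N^{-6}$ for log-Vendi and $c_0T\sqrt\epsilon\,N^{-4}$ for FD. In each case some fixed instance attains at least the average. This proves Theorem 3. ∎

### D.3 Proof of Theorem 4

Let $p=\frac14+\frac1{12\sqrt M}\le\frac13$, and define the generators as follows.

- Generator 1 outputs $e_2$ with probability $p$, and $e_1$ otherwise.
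- Generators 2 and 3 always output $(\sqrt3e_1+e_2)/2$ and $(\sqrt3e_1-e_2)/2$, respectively.
- All other generators always output $e_1$.

Every $2\times2$ density matrix satisfies $H(S)\le h(S_{22})$, with equality when $S$ is diagonal.

Let $\hat p$ be the frequency of $e_2$ among the first $M$ samples of generator 1. The probability that $\hat p<\frac14$ is positive for every $M$, and it has a positive limit by the central limit theorem. It is therefore at least $c_0$.

On this event, a mixture with $\alpha_1>0$ has empirical entry $S_{22}<\frac14$, and hence empirical entropy below $h(\frac14)$. The equal mixture of generators 2 and 3 has entropy exactly $h(\frac14)$. So Mixture-Greedy never samples generator 1 again, and each round after the warm start costs at least
$$h(p)-h(\tfrac14)\ge c_0/\sqrt M.$$

At least half of the warm-start rounds use a deterministic generator, and each such round costs at least $h(\frac14)$. Hence
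$$\mathbb E\,\mathrm{Reg}_T\ge c_0\Big(\min(T,mM)+\frac{(T-mM)_+}{\sqrt M}\Big).$$
If $mM\ge T/2$, the right side is at least $c_0T$. Otherwise, the AM–GM inequality gives $mM+T/(2\sqrt M)\ge c_0m^{1/3}T^{2/3}$. Since $m\le T$, the theorem follows in both cases. ∎
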